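# A short proof of Sanov's Theorem for Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Grendar's Sanov Theorem for Sources, which identifies the exponential decay rate of the posterior probability of a set of sources. A single pointwise inequality replaces the convergence of maximized likelihoods on which earlier proofs rest. For the uniform prior the theorem is obtained exactly as published. For a general prior the published statement is false without further conditions. We prove it under conditions that are sharp for a strictly positive limiting type. The Conditional Limit Theorems follow from the same two bounds.

## 1. Introduction

Sanov's Theorem for Sources ($L$ST) [5] says that the posterior probability of an open set of sources decays exponentially in the sample size, at a rate given by the $L$-divergence. This note derives it from one observation. Frequencies that converge to $p$ are eventually at least $\theta p$, for any $\theta<1$. Since log-probabilities are nonpositive, this bounds the likelihoods of all sources at once by a power of one fixed function.

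Section 2 fixes notation, and Section 3 recalls the theorem and its earlier proofs. Section 4 gives the new proof, first for the uniform and then for a general prior, together with its consequences. Section 5 shows why the conditions added to the published statements are needed. Credits are collected in the EndNotes. No result from the cited papers is used in the proofs.

## 2. Terminology and notation

Let $\mathcal X$ be an alphabet of $m\ge2$ letters and $\mathcal P$ the simplex of probability mass functions on it, called *sources*. The support of $q$ is $S(q)$. Interiors $\mathcal Q^\circ$ and closures $\overline{\mathcal Q}$ are taken in $\mathcal P$, with the total variation norm $\|\cdot\|$.

An *$n$-source* is a $q\in\mathcal P$ such that $nq$ has integer entries. The $n$-sources form a set $\mathcal R_n$ with at most $(n+1)^m$ elements, and $\mathcal R=\bigcup_n\mathcal R_n$ is the set of rational sources.

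The $L$-divergence is
$$L(q\|p)=\sum_x p(x)\log q(x),\qquad L(\mathcal Q\|p)=\sup_{q\in\mathcal Q}L(q\|p),$$
with $0\log0=0$ and $\sup\emptyset=-\infty$. A maximizer is an *$L$-projection* of $p$ on $\mathcal Q$. For fixed $p$, the map $L(\cdot\|p):\mathcal P\to[-\infty,0]$ is continuous, so a set and its closure have the same supremum.

Throughout, $\nu^n\in\mathcal R_n$ is the type (empirical distribution) of a sample of size $n$, and $\nu^n\to p$. The index $n$ may run over any infinite set. Thus the *static* case of [5], in which $n=kn_0$ and $\nu^n=p$, is contained in the *dynamic* one.

Given a prior $\pi_n$ on $\mathcal R_n$ with support $\mathcal S_n$, put
$$Z_n(\mathcal Q)=\sum_{q\in\mathcal Q\cap\mathcal R_n}\pi_n(q)\,e^{nL(q\|\nu^n)},\qquad z_n(\mathcal Q)=\frac1n\log Z_n(\mathcal Q).$$
By Bayes' formula, the posterior probability of $\mathcal Q$ is $\pi_n(\mathcal Q\,|\,\nu^n)=Z_n(\mathcal Q)/Z_n(\mathcal P)$.

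Two kinds of prior are considered.

1) The *uniform prior* is $\pi_n(q)=1/|\mathcal R_n|$. In this case we set $\mathcal S=\mathcal P$.

2) A *general prior* comes from a probability mass function $\pi$ on $\mathcal R$, with set of atoms $\mathcal S$. For each $n$, a *quantization* divides $\mathcal R$ into cells containing one $n$-source each. Write $[s]_n$ for the $n$-source in the cell of $s$. Then $\pi_n$ is the image of $\pi$ under $s\mapsto[s]_n$. The quantization is *fine* if $\sup_{s\in\mathcal S}\|[s]_n-s\|\to0$. Rounding to a nearest $n$-source is an example.

## 3. The theorem and its earlier proofs

For both kinds of prior, [5] asserts that if $\mathcal Q$ is open and meets $\mathcal S$, then
$$\lim_{n\to\infty}\frac1n\log\pi_n(\mathcal Q\,|\,\nu^n)=L(\mathcal Q\cap\mathcal S\|p)-L(\mathcal S\|p).\tag{1}$$

The proof in [5] compares $Z_n$ with its largest term by counting types. The shortest argument known to me is that of [6], written for a fixed discrete prior on densities. It places $Z_n$ between the largest weighted likelihood and the largest likelihood. A variant for non-discrete priors is in [7].

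Each of these arguments then needs the convergence of suprema of functions that change with $n$. That step is only asserted, or briefly attributed to continuity properties of $L$. It requires an argument, because $L$ is not jointly continuous on the boundary of the simplex, and $L(\cdot\|\nu^n)-L(\cdot\|p)$ is unbounded whenever $\nu^n\ne p$. For general priors it can fail (Section 5).

The proof below has no such step. The sample is removed from the likelihood before any supremum is taken.

## 4. Conditioning by rare sources

The following two bounds hold for every sequence of priors.

**Lemma.** *Let $\mathcal Q\subseteq\mathcal P$.*

*(a) For each $\theta\in(0,1)$ and all large $n$,*
$$z_n(\mathcal Q)\le\theta\,L(\mathcal Q\cap\mathcal S_n\|p).$$

*(b) Let $s_n\to s$ with $\frac1n\log\pi_n(s_n)\to0$. Suppose that $s_n\in\mathcal Q\cap\mathcal R_n$ and $S(\nu^n)\subseteq S(s)$ for large $n$. Then*
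$$\liminf z_n(\mathcal Q)\ge L(s\|p).$$

*Proof.* (a) For large $n$ we have $\nu^n(x)\ge\theta p(x)$ at every letter. Since $\log q(x)\le0$,
$$L(q\|\nu^n)\le\theta\,L(q\|p)\qquad\text{for all }q\in\mathcal P.\tag{2}$$
The weights $\pi_n(q)$ sum to at most one, and (a) follows.

(b) Keep only the term $s_n$:
$$z_n(\mathcal Q)\ge\frac1n\log\pi_n(s_n)+\sum_{x\in S(s)}\nu^n(x)\log s_n(x)\longrightarrow L(s\|p).$$
The limit is $L(s\|p)$ because $S(p)\subseteq S(\nu^n)\subseteq S(s)$ for large $n$. ∎

### 4.1 Uniform prior

**Static and Dynamic $L$ST.** *For every open $\mathcal Q$,*
$$\lim_{n\to\infty}\frac1n\log\pi_n(\mathcal Q\,|\,\nu^n)=L(\mathcal Q\|p)-L(\mathcal P\|p).$$

*Proof.* Part (a), with $\theta\uparrow1$, gives $\limsup z_n(\mathcal Q)\le L(\mathcal Q\|p)$.

Let $s\in\mathcal Q$ be strictly positive, and let $s_n$ be a nearest $n$-source. Then $s_n\to s$, so $s_n\in\mathcal Q$ for large $n$, and $\pi_n(s_n)\ge(n+1)^{-m}$. Part (b) gives $\liminf z_n(\mathcal Q)\ge L(s\|p)$. Such $s$ are dense in $\mathcal Q$, so $z_n(\mathcal Q)\to L(\mathcal Q\|p)$.

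The same holds for $\mathcal P$, where the limit is finite. Subtract the two limits. ∎

This completes the proof of $L$ST for the uniform prior.

The Conditional Limit Theorem for Sources ($L$CoLT) concerns closed convex sets. These may have empty interior, so we derive it from the Lemma directly. Let $B(\hat q,\epsilon)$ be the closed ball of radius $\epsilon$ about $\hat q$.

**Static and Dynamic $L$CoLT.** *Let $\mathcal Q$ be closed and convex, and let $p$ have a unique $L$-projection $\hat q$ on $\mathcal Q$. Let $n$ run over the values with $Z_n(\mathcal Q)>0$, assumed to be infinitely many. Then*
$$\pi_n\bigl(B(\hat q,\epsilon)\,\big|\,\mathcal Q,\nu^n\bigr)\to1\quad\text{for every }\epsilon>0$$
*if and only if $\hat q$ is a limit of rational members of $\mathcal Q$.*

*Proof.* If $\hat q$ is not such a limit, a small ball about it contains no $n$-source of $\mathcal Q$, and the probability is zero.

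Suppose that it is such a limit. We may assume that the compact set $C=\{q\in\mathcal Q:\|q-\hat q\|\ge\epsilon\}$ is nonempty. By uniqueness, $L(C\|p)<L(\hat q\|p)$.

Averaging finitely many rational members of $\mathcal Q$ gives a rational $u\in\mathcal Q$ whose support contains the support of every rational member. The condition $Z_n(\mathcal Q)>0$ forces $S(\nu^n)\subseteq S(u)$. Mix a rational member of $\mathcal Q$ close to $\hat q$ with $u$, giving $u$ a small positive rational weight. This yields $s\in\mathcal Q\cap\mathcal R_d$, for some $d$, with $S(s)=S(u)$ and $L(s\|p)>L(C\|p)$.

For each $n$, let $r$ be the least positive integer congruent to $n$ modulo $d$ for which $\mathcal Q$ contains an $r$-source $t_r$. Then $r\le n$, and $r$ takes at most $d$ values. Hence
$$s_n=\frac rn\,t_r+\Bigl(1-\frac rn\Bigr)s$$
is an $n$-source in $\mathcal Q$, and $s_n\to s$. The Lemma gives
$$\limsup\,\bigl(z_n(C)-z_n(\mathcal Q)\bigr)\le L(C\|p)-L(s\|p)<0,$$
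so $Z_n(C)/Z_n(\mathcal Q)\to0$. ∎

The rationality condition holds whenever $\mathcal Q$ has nonempty interior or is a linear family with rational coefficients. The case $\mathcal Q=\mathcal P$, $\hat q=p$ is the Law of Large Numbers for Sources.

### 4.2 General prior

Let $\mathcal S^*$ be the set of atoms $s\in\mathcal S$ with $S(\nu^n)\subseteq S(s)$ for all large $n$. These are the atoms that the data eventually do not rule out. Call a set $\mathcal Q$ *regular* if
$$L(\mathcal Q^\circ\cap\mathcal S^*\|p)=L(\overline{\mathcal Q}\cap\overline{\mathcal S}\|p).$$
The common value is then $L(\mathcal Q\cap\mathcal S\|p)$, since $\mathcal Q\cap\mathcal S$ lies between the two sets.

**General prior $L$ST.** *Let the quantization be fine. For every $\mathcal Q\subseteq\mathcal P$,*
$$L(\mathcal Q^\circ\cap\mathcal S^*\|p)\le\liminf z_n(\mathcal Q)\le\limsup z_n(\mathcal Q)\le L(\overline{\mathcal Q}\cap\overline{\mathcal S}\|p).\tag{3}$$
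*Consequently, (1) holds whenever $\mathcal Q$ and $\mathcal P$ are regular and $L(\mathcal S\|p)>-\infty$.*

*Proof.* For $s\in\mathcal Q^\circ\cap\mathcal S^*$, apply (b) to $s_n=[s]_n$, noting that $\pi_n(s_n)\ge\pi(s)>0$. This gives the lower bound.

By fineness, every limit point of a sequence $q_n\in\mathcal Q\cap\mathcal S_n$ lies in $\overline{\mathcal Q}\cap\overline{\mathcal S}$. As $\mathcal P$ is compact and $L(\cdot\|p)$ is continuous,
$$\limsup L(\mathcal Q\cap\mathcal S_n\|p)\le L(\overline{\mathcal Q}\cap\overline{\mathcal S}\|p).$$
Part (a), with $\theta\uparrow1$, gives the upper bound. For (1), subtract the limits for $\mathcal Q$ and $\mathcal P$. ∎

The condition $L(\mathcal S\|p)>-\infty$ is needed for the right side of (1) to be defined. Regularity is easy to check in the two main cases.

1) *The atoms are dense in $\mathcal P$*, as when $\pi$ is positive on all of $\mathcal R$. The strictly positive atoms belong to $\mathcal S^*$ and are dense in every open set. So every open set is regular, and (1) holds for all open $\mathcal Q$ and all sequences $\nu^n\to p$.

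2) *$S(\nu^n)\subseteq S(p)$ for large $n$.* This covers the static case, every strictly positive $p$, and almost every i.i.d. sample from $p$. Atoms outside $\mathcal S^*$ now have $L(s\|p)=-\infty$. Hence $\mathcal P$ is regular, and an open $\mathcal Q$ is regular exactly when $L(\mathcal Q\cap\mathcal S\|p)=L(\overline{\mathcal Q}\cap\overline{\mathcal S}\|p)$.

In case 2), regularity only guards against rounding that carries atoms into $\mathcal Q$ from outside. If the event considered is that the source lies in $\mathcal Q$ *before* rounding, then (1) holds for every set $\mathcal Q$ that meets $\mathcal S$. Indeed, the numerator of the posterior is then $\pi(\mathcal Q)$ times the sum $Z_n(\mathcal P)$ formed with the prior $\pi(\cdot\,|\,\mathcal Q)$, and $\mathcal P$ is regular for that prior too.

**General prior $L$CoLT.** *Let the quantization be fine, and let $\mathcal Q$ be closed and regular with $L(\mathcal Q\cap\mathcal S\|p)>-\infty$. Let $U$ be an open set containing all $L$-projections of $p$ on $\mathcal Q\cap\overline{\mathcal S}$. Then $\pi_n(U\,|\,\mathcal Q,\nu^n)\to1$.*

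*Proof.* The set $(\mathcal Q\setminus U)\cap\overline{\mathcal S}$ is compact and contains no such projection. By (3),
$$\limsup z_n(\mathcal Q\setminus U)\le L\bigl((\mathcal Q\setminus U)\cap\overline{\mathcal S}\,\|\,p\bigr)<L(\mathcal Q\cap\overline{\mathcal S}\|p)=\lim z_n(\mathcal Q).\qquad∎$$

When the projection is unique, $U$ may be any open ball about it, which is the form of the conclusion in [5].

### 4.3 Continuous alphabet

Let $\mathcal Q$ now be a set of probability measures on a measurable space $\mathcal Y$. Let $\mathfrak T$ be a nonempty family of partitions of $\mathcal Y$ into $m$ nonempty measurable cells, for instance one such partition or all of them. For $T\in\mathfrak T$, let $Q^T\in\mathcal P$ be the vector of cell probabilities of $Q$.

The types again tend to some $p\in\mathcal P$, and the prior on $n$-sources is uniform. In [5] the event that an $n$-source belongs to $\mathcal Q$ is not fully defined. We take it to mean membership in
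$$G=\{Q^T:Q\in\mathcal Q,\ T\in\mathfrak T\}.$$

**Continuous $L$ST.** *If $\mathcal Q$ is open in total variation, then*
$$\lim_{n\to\infty}\frac1n\log\pi_n(G\,|\,\nu^n)=\sup_{Q\in\mathcal Q}\,\sup_{T\in\mathfrak T}L(Q^T\|p)-L(\mathcal P\|p).$$

*Proof.* By Section 4.1 it suffices to show that $G$ is open. Let $q=Q^T\in G$. Write $Q=\sum_jq_jQ_j$, where $Q_j$ is a probability measure on the $j$-th cell, arbitrary if $q_j=0$. For $q'\in\mathcal P$, the measure $Q'=\sum_jq'_jQ_j$ satisfies $(Q')^T=q'$ and $\|Q'-Q\|=\|q'-q\|$. So $q'\in G$ when $q'$ is close to $q$. ∎

The $\tau^m$-open sets used in [5] are open in total variation, because cell probabilities are continuous in that norm.

## 5. Necessity of the assumptions

In Examples 1–4 we take $m=2$ and identify a source with its first coordinate. In Examples 1, 2 and 4, $\pi$ gives mass $\frac12$ to each of the sources $\frac12$ and $\frac34$.

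**Example 1 (regularity of $\mathcal Q$).** Let $p=\frac12$ and $\mathcal Q=\mathcal P\setminus\{\frac12\}$. For odd $n$ every $n$-source lies in $\mathcal Q$, so the posterior probability of $\mathcal Q$ is one. The right side of (1) is $\frac12\log\frac34<0$. Thus the published General prior $L$ST fails here for every quantization.

**Example 2 (fineness).** Let $p=\frac12$ and $\mathcal Q=(\frac58,1]$. Both $\mathcal Q$ and $\mathcal P$ are regular. For odd $n\ge3$, put both atoms in the cell of $1-\frac1n$. Again the posterior probability of $\mathcal Q$ is one, while the right side of (1) is $\frac12\log\frac34$.

**Example 3 (regularity of $\mathcal P$).** Let $\pi$ give mass $\frac12$ to each of $\frac12$ and $1$. Take $\nu^n=1-\frac1n$, $p=1$, any fine quantization, and the regular set $\mathcal Q=(\frac14,\frac34)$. The atom $1$ is never moved by rounding and has likelihood zero. So the posterior probability of $\mathcal Q$ is eventually one, while the right side of (1) is $-\log2$.

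**Example 4 (General prior $L$CoLT).** Let $p=\frac14$, $\mathcal Q=[\frac12,1]$ and $[s]_n=\lfloor ns\rfloor/n$. The projection is $\frac12$. For odd $n$ that atom is rounded out of $\mathcal Q$, and the conditional posterior sits near $\frac34$.

**Example 5 (uniform prior $L$CoLT).** Let $m=3$ and $q_t=(\frac13,\frac13,\frac13)+t(1,\sqrt2,-1-\sqrt2)$. Take $\mathcal Q=\{q_t:0\le t\le\frac1{20}\}$ and $p=q_{1/10}$. By strict concavity the projection is $q_{1/20}$, but the only rational member of $\mathcal Q$ is $q_0$. So the rationality condition of Section 4.1, absent from [5], is not automatic.

For strictly positive $p$, regularity is exactly the condition required.

**Proposition.** *Let $p$ be strictly positive, $L(\mathcal S\|p)>-\infty$, and $\mathcal Q$ open. Let $n$ run over all positive integers. Then (1) holds for every fine quantization if and only if $\mathcal Q$ is regular.*

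*Proof.* We are in case 2) of Section 4.2, so $\mathcal P$ is regular and sufficiency has been proved.

If $\mathcal Q$ is not regular, some $s\in\overline{\mathcal Q}\cap\overline{\mathcal S}$ has $L(s\|p)>L(\mathcal Q\cap\mathcal S\|p)$. This $s$ is strictly positive. Take strictly positive atoms $a_k\to s$. Choose increasing $n_k$, congruent to $1$ modulo a common denominator of the entries of $a_k$. Take them so large that $\frac1{n_k}\log\pi(a_k)\to0$ and that there are $q_k\in\mathcal Q\cap\mathcal R_{n_k}$ with $q_k\to s$.

By the congruence, $a_k$ is not an $n_k$-source. We may therefore alter nearest-point rounding at stage $n_k$ by moving $a_k$ into the cell of $q_k$. The resulting quantization is still fine. Part (b) gives $\liminf_kz_{n_k}(\mathcal Q)\ge L(s\|p)$, whereas $z_n(\mathcal P)\to L(\mathcal S\|p)$. Hence (1) fails. ∎

## 6. EndNotes

1) The theorems, the $L$-divergence and most of the notation are Grendar's [5]. According to [7], the large deviations approach to posteriors on a finite alphabet begins with Ben-Tal, Brown and Smith [1]. Ganesh and O'Connell [4] proved the large deviation principle for a fixed prior in the well-specified case. As I recall, they also impose a support condition like the one in case 2) of Section 4.2. Concentration under misspecification goes back to Berk [2], and pathwise bounds are given in [3].

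2) Bounding a sum below by one term, and an average above by a supremum, is the classical Laplace principle. Its use in this problem is due to the earlier papers, most closely [6]. The simplification offered here is to apply inequality (2) first. That inequality is elementary and may have been used elsewhere, but it is not used in the proofs of $L$ST in [5], [6] or [7].

3) The same device gives a short proof in the setting of [4], with an arbitrary fixed Borel prior $\mu$ on $\mathcal P$ and no quantization. Suppose that $S(\nu^n)\subseteq S(p)$ eventually, so that $\theta p\le\nu^n\le p/\theta$ for large $n$. For a Borel set $\mathcal Q$ put $f=\mathbf 1_{\mathcal Q}\,e^{L(\cdot\|p)}$. In the $L^r(\mu)$ norms,
$$\|f\|_{n/\theta}^{1/\theta}\le\Bigl(\int_{\mathcal Q}e^{nL(q\|\nu^n)}\,\mu(dq)\Bigr)^{1/n}\le\|f\|_{n\theta}^{\theta}.$$
Since $\|f\|_r\to\|f\|_\infty$ as $r\to\infty$, letting $n\to\infty$ and then $\theta\uparrow1$ shows that the middle term tends to $\|f\|_\infty$. So (1) holds for every Borel set, with $\mu$-essential suprema in place of suprema, provided the essential supremum over $\mathcal P$ is finite. For discrete $\mu$ this is the finite-alphabet form of the theorem in [6].
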